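\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\pto}{\mathrel{\ooalign{$\longrightarrow$\crcr\hss$\shortparallel$\hss}}}
\newcommand{\pfrom}{\mathrel{\ooalign{$\longleftarrow$\crcr\hss$\shortparallel$\hss}}}
\newcommand{\ipto}{\pto_{\mathit{in}}}
\newcommand{\ipfrom}{\mathrel{{}_{\mathit{in}}{\pfrom}}}
\newcommand{\rfrom}{\mathrel{{}_{\epsilon}{\gets}}}
\newcommand{\tos}{\stackrel{*}{\to}}
\newcommand{\froms}{\stackrel{*}{\gets}}
\newcommand{\conv}{\stackrel{*}{\leftrightarrow}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PosF}{\mathrm{Pos}_{\mathcal{F}}}
\newcommand{\NF}{\mathrm{NF}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

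\begin{document}

\title{A Short Proof of Confluence for Left-Linear\\
Parallel-Closed Semi-Equational\\
Conditional Term Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Confluence guarantees that convertible normal forms are equal.
A classical way to establish it without termination is the parallel
closedness criterion of Huet and Toyama for left-linear term rewriting
systems. Aoto and Toyama (2018) extended the criterion to
semi-equational conditional systems, and derived a criterion for unique
normal forms w.r.t.\ conversion. Their proof, like the standard proofs
for unconditional systems, assigns a weight to peaks of parallel steps
and tracks it through a case analysis. We give a proof that needs no
such weight. One minimal choice shows that the endpoints of a parallel
peak are related in one of three simple ways, and structural induction
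on one endpoint does the rest. The proof covers all left-linear
parallel-closed semi-equational systems. Extra variables are allowed in
right-hand sides, provided that the root overlap of such a rule with
itself counts as a critical pair. Left-linearity and this proviso are
both used in the original proof, and neither can be dropped.
\end{abstract}

\section{Introduction}

A normal form can stand for its equivalence class only if the class
contains no second one. A term rewriting system (TRS) for which this is
always so has unique normal forms w.r.t.\ conversion (UNC). The usual
route to UNC is through confluence (CR), and for non-terminating systems
the usual route to CR is through \emph{parallel peaks}
$t \pfrom s \pto u$, where $\pto$ contracts any number of disjoint
redexes. We call $s$ the \emph{source} of the peak and $t,u$ its
\emph{endpoints}. Three known results form the background of this paper.

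\begin{proposition}[\cite{Hue80}]
A left-linear TRS is confluent if $v \pto w$ for each of its critical
pairs $\langle v,w \rangle$.
\end{proposition}

Here $v$ comes from the inner step and $w$ from the outer one. When both
steps are at the root, less is needed.

\begin{proposition}[\cite{Toy88}]
\label{prop:toyama}
A left-linear TRS is confluent if $v \pto w$ for each inner-outer
critical pair $\langle v,w \rangle$, and $v \pto \circ \froms w$ for
each overlay critical pair $\langle v,w \rangle$.
\end{proposition}

A TRS $\R$ that is not left-linear can be turned into a left-linear
conditional system (CTRS) $\R^L$, its \emph{conditional linearization},
in which repeated variables are replaced by convertibility tests.

\begin{proposition}[\cite{KdV90,dV99}]
\label{prop:lin}
If $\R^L$ is confluent, then $\R$ has UNC.
\end{proposition}

Aoto and Toyama joined these two lines of work. Their first main result
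\cite[Theorem~10]{AT18} extends Proposition~\ref{prop:toyama} to
semi-equational CTRSs, and so yields a UNC criterion by
Proposition~\ref{prop:lin}. That theorem is our subject; we do not treat
the other criteria of \cite{AT18}.

The difficulty in all versions of the theorem is to find an induction
that works. Resolving a critical overlap replaces a parallel peak by
another, which may have a larger source and more redexes. Following
Huet, the proof in \cite{AT18} weighs a peak by the total size of the
redexes of either step that lie within a redex of the other. The
formalization of Nagele and Middeldorp \cite{NM16} also measures the
overlap between the steps. The simplest earlier proof that we know is
that of Shintani and Hirokawa for TRSs \cite[Lemma~3.12]{SH24}. It orders
peaks lexicographically, first by the total size of the contracta, a
weight they credit to \cite{OO97,LJ14}, and then by the source.

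Our starting point is that resolving an overlap leaves the endpoints
unchanged. We therefore fix the endpoints and choose the source freely.
This gives a proof in two steps.
\begin{itemize}
\item For left-linear semi-equational CTRSs whose inner-outer critical
pairs are closed by a parallel step, every parallel peak can be replaced
by a peak below the root, a peak of two root steps, or a valley of two
parallel steps (Lemma~\ref{lem:key}).
\item If the overlay critical pairs are closed as in
Proposition~\ref{prop:toyama} too, confluence follows by structural
induction on one endpoint (Theorem~\ref{thm:main}).
\end{itemize}
Neither step mentions the size of a term or an amount of overlap.

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:main} states
and proves the theorem, Section~\ref{sec:comparison} compares the proof
with earlier ones, and Section~\ref{sec:conclusion} sums up. The standard
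facts that we use are proved in Appendix~\ref{sec:omitted}, so that no
confluence result is taken from the literature.

\section{Preliminaries}
\label{sec:prelim}

For terms, positions, substitutions and unification we follow
\cite{BN98}. We write $\circ$ for composition of relations, and $\tos$
and $\conv$ for the reflexive transitive closure and the equivalence
closure of $\to$. The relation $\to$ is \emph{confluent} if
${\froms \circ \tos} \subseteq {\tos \circ \froms}$. It has \emph{UNC} if
any two normal forms related by $\conv$ are equal.

The set of variables is $\V$, and $\V(t)$ is the set of those occurring
in $t$. The set of non-variable positions of $t$ is $\PosF(t)$, and
$\epsilon$ is the root position. A term is \emph{linear} if no variable
occurs in it twice.

A \emph{CTRS} $\R$ is a set of rules $l \to r \Leftarrow \Gamma$, where
$l \notin \V$ and $\Gamma$ is a finite sequence of equations. Both $r$
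and $\Gamma$ may contain \emph{extra variables}, that is, variables not
in $l$. The CTRS is \emph{left-linear} if every $l$ is linear. It is a
\emph{TRS} if it has no conditions and no extra variables. All CTRSs in
this paper are \emph{semi-equational}: their rewrite relation $\to$ is
the least relation such that
\[
s[l\sigma]_p \to s[r\sigma]_p
\quad\text{whenever}\quad
(l \to r \Leftarrow \Gamma) \in \R \ \text{ and } \vdash \Gamma\sigma ,
\]
where $\vdash \Gamma\sigma$ means that $e\sigma \conv e'\sigma$ for every
$e \approx e'$ in $\Gamma$. We write $\to_p$ to display the position, and
call $\to_\epsilon$ a \emph{root step}. The set of normal forms is
$\NF(\R)$.

Let $P$ be a set of pairwise disjoint positions of $s$. There is a
\emph{parallel step} $s \pto_P t$ if $t$ arises from $s$ by applying a
root step to $s|_p$ for each $p \in P$. We omit $P$ when it is
irrelevant. The step is \emph{inner}, written $s \ipto t$, if
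$\epsilon \notin P$. The definition gives the following at once.
\begin{itemize}
\item[(P1)] $\pto$ is reflexive, and
${\to} \subseteq {\pto} \subseteq {\tos}$.
\item[(P2)] A parallel step that is not inner is a root step.
\item[(P3)] $s \ipto t$ iff either $s = t \in \V$, or
$s = f(s_1,\ldots,s_n)$ and $t = f(t_1,\ldots,t_n)$ with $n \ge 0$ and
$s_i \pto t_i$ for all $i$.
\end{itemize}

Let $l \to r \Leftarrow \Gamma$ and $l' \to r' \Leftarrow \Gamma'$ be
variable-disjoint copies of rules of $\R$, let $p \in \PosF(l)$, and let
$\rho$ be a most general unifier of $l|_p$ and $l'$. Then
\[
\Gamma'\rho, \Gamma\rho \Rightarrow \langle (l[r']_p)\rho,\ r\rho \rangle
\]
is a \emph{conditional critical pair} (CCP). It is \emph{overlay} if
$p = \epsilon$ and \emph{inner-outer} otherwise. We do not exclude the
overlay of a rule with a copy of itself. If $\V(r) \subseteq \V(l)$, the
two terms of that pair are equal, so the convention matters only for
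rules with extra variables on the right (cf.\ \cite[Definition~2]{SM23}).

\section{Parallel closedness revisited}
\label{sec:main}

We state the criterion in Section~\ref{subsec:criterion}, prove it in
Section~\ref{subsec:proof}, and pass to UNC in Section~\ref{subsec:unc}.

\subsection{The criterion}
\label{subsec:criterion}

\begin{definition}[{\cite[Definition~9]{AT18}}]
\label{def:pc}
A semi-equational CTRS is \emph{parallel-closed} if, for every CCP
$\Sigma \Rightarrow \langle v,w \rangle$ and every substitution $\theta$
with $\vdash \Sigma\theta$,
\begin{itemize}
\item[(i)] $v\theta \pto w\theta$ if the pair is inner-outer, and
\item[(ii)] $v\theta \pto \circ \froms w\theta$ if the pair is overlay.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem~10]{AT18}}]
\label{thm:main}
Every left-linear parallel-closed semi-equational CTRS is confluent.
\end{theorem}

Two points are implicit in \cite{AT18}. Left-linearity is absent from the
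statement there, but is assumed in the first lemma of its proof. Also,
the overlay of a rule with itself is excluded there, but the second lemma
of the proof treats every peak of two root steps as an instance of a CCP.
The next example shows that both points have to be read as we read them.
For systems without extra variables on the right, which include all
conditional linearizations, Definition~\ref{def:pc} is equivalent to the
literal definition in \cite{AT18}.

\begin{example}
Huet's TRS $\{ f(x,x) \to a,\ f(x,g(x)) \to b,\ c \to g(c) \}$
\cite{Hue80} has only trivial critical pairs, but $f(c,c)$ has the two
normal forms $a$ and $b$. The left-linear CTRS
$\{ a \to x \Leftarrow x \approx x \}$ has no CCP except the overlay of
its rule with itself, but every variable is a normal form of $a$.
\end{example}

\subsection{Confluence by induction on an endpoint}
\label{subsec:proof}

As in the earlier proofs, we use two elementary facts about a root step:
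another redex either overlaps its left-hand side, giving an instance of a
critical pair, or lies in the substitution, where it does no harm. They
go back to \cite{Hue80}, appear for CTRSs in \cite{AT18}, and are proved
in Appendix~\ref{sec:omitted}.

\begin{lemma}
\label{lem:standard}
Let $l \to r \Leftarrow \Gamma$ be a rule of a semi-equational CTRS, and
let $\vdash \Gamma\sigma$.
\begin{itemize}
\item[(1)] If $l\sigma \to_p t$ with $p \in \PosF(l)$, then
$t = v\theta$, $r\sigma = w\theta$ and $\vdash \Sigma\theta$ for some
$\theta$ and some CCP $\Sigma \Rightarrow \langle v,w \rangle$, which is
overlay iff $p = \epsilon$.
\item[(2)] If $l$ is linear and $l\sigma \pto_P t$ with
$P \cap \PosF(l) = \emptyset$, then $t \to_\epsilon \circ \pfrom r\sigma$.
\end{itemize}
\end{lemma}

The following lemma takes the place of the weight on peaks.

\begin{lemma}
\label{lem:key}
In a left-linear semi-equational CTRS satisfying condition (i), if
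$t \pfrom \circ \pto u$ then
\[
\text{(a)}\ \ t \ipfrom \circ \ipto u, \qquad
\text{(b)}\ \ t \rfrom \circ \to_\epsilon u, \qquad\text{or}\qquad
\text{(c)}\ \ t \pto \circ \pfrom u .
\]
\end{lemma}

\begin{proof}
If both given steps are root steps, we have (b). Otherwise, since each
alternative is symmetric in $t$ and $u$, we may assume that the step to
$t$ is inner. Among \emph{all} terms $s$ and sets $P$ with
\[
s \pto_P t, \qquad \epsilon \notin P, \qquad s \pto u ,
\]
choose a pair for which $P$ has the fewest elements.

If $s \ipto u$, we have (a). Otherwise, by (P2), $s = l\sigma$ and
$u = r\sigma$ for a rule $l \to r \Leftarrow \Gamma$ with
$\vdash \Gamma\sigma$. Suppose that some $p \in P$ lies in $\PosF(l)$.
Contracting this redex first gives
$s \to_p s' \pto_{P \setminus \{p\}} t$. As $p \neq \epsilon$,
Lemma~\ref{lem:standard}(1) and condition (i) give $s' \pto u$, which
contradicts the choice of $P$. Hence $P \cap \PosF(l) = \emptyset$, and
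Lemma~\ref{lem:standard}(2) gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by structural induction on $t$ that, for all $u$,
\begin{equation}
\label{eq:strong}
t \pfrom \circ \pto u \quad\text{implies}\quad t \pto \circ \froms u .
\tag{$*$}
\end{equation}
Apply Lemma~\ref{lem:key}.
\begin{itemize}
\item Case (a). By (P3), either $t = u \in \V$ and we are done, or
$t = f(t_1,\ldots,t_n)$ and $u = f(u_1,\ldots,u_n)$ with
$t_i \pfrom \circ \pto u_i$ for all $i$. The induction hypothesis gives
$t_i \pto v_i \froms u_i$, and so $t \pto f(v_1,\ldots,v_n) \froms u$.
\item Case (b). Use Lemma~\ref{lem:standard}(1) with $p = \epsilon$, and
condition (ii).
\item Case (c). Use ${\pto} \subseteq {\tos}$.
\end{itemize}
Thus $\pto$ is strongly confluent, and we finish as in \cite{Hue80}.
Applying \eqref{eq:strong} to the steps of a rewrite sequence in turn
gives ${\froms \circ \pto} \subseteq {\pto \circ \froms}$. Applying this
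inclusion to the steps of a second sequence in turn gives
${\froms \circ \tos} \subseteq {\tos \circ \froms}$.
\end{proof}

The next example shows why the induction is on an endpoint.

\begin{example}
Abbreviate $B = g(b,b,b)$ and $C = g(c,c,c)$, and let
\[
\R = \{\, a \to B,\quad b \to c,\quad f(a,x) \to f(C,x) \,\}.
\]
The only non-trivial critical pair is $\langle f(B,x), f(C,x) \rangle$,
so $\R$ is parallel-closed. Consider the peak
$f(B,B) \pfrom f(a,a) \to_\epsilon f(C,a)$. The choice made in
Lemma~\ref{lem:key} replaces it by
\[
f(B,B) \ipfrom f(B,a) \ipto f(C,a).
\]
The source has grown, and there are four redexes instead of three. This
does not affect the induction, which passes from $f(B,B)$ to its
arguments. The argument peaks $B \pfrom B \pto C$ and $B \pfrom a \pto a$
close at $C$ and $B$, giving the common reduct $f(C,B)$.
\end{example}

\subsection{Consequence for UNC}
\label{subsec:unc}

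Let $l \to r$ be a rule of a TRS $\R$. Replace the variable occurrences
in $l$ by distinct fresh variables to obtain $l'$, and let $\delta$ map
each fresh variable to the one it replaced. Choose a term $r'$ with
$\V(r') \subseteq \V(l')$ and $r'\delta = r$. Choose equations $\Gamma$
between variables of $l'$ whose equivalence closure relates $x$ and $y$
exactly when $x\delta = y\delta$. A \emph{conditional linearization}
$\R^L$ consists of one such rule $l' \to r' \Leftarrow \Gamma$ for each
rule of $\R$.

Since $\R^L$ is left-linear, Theorem~\ref{thm:main} and
Proposition~\ref{prop:lin} give the UNC criterion of Aoto and Toyama,
with no linearity assumption on $\R$.

\begin{corollary}[{\cite[Corollary~11]{AT18}}]
Every TRS with a parallel-closed conditional linearization has UNC.
\end{corollary}

\section{Comparison to earlier proofs}
\label{sec:comparison}

Several ingredients above are not ours. The move from $s$ to $s'$ in
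Lemma~\ref{lem:key} is Huet's \cite{Hue80}. Aiming at \eqref{eq:strong}
in order to relax the condition on overlays is due to Toyama
\cite{Toy88}. That semi-equational conditions survive rewriting in the
substitution is used in \cite{BK86,AT18}. What we add is
Lemma~\ref{lem:key} and the induction that it makes possible.

The proof in \cite{AT18} sorts the redexes of both steps into inner and
outer ones, cuts the peak at the outer ones, and sums the sizes of the
inner ones. After resolving an overlap it must sort the redexes again,
including those of the new step supplied by condition (i), and bound the
new sum. In Lemma~\ref{lem:key} we need only that this new step
$s' \pto u$ exists.

The closest argument is \cite[Lemma~3.12]{SH24}. For steps $s \pto_P t$
and $s \pto_Q u$, it uses lexicographic induction on
\[
\Bigl(\ \sum_{p \in P} \mathrm{size}(t|_p) +
\sum_{q \in Q} \mathrm{size}(u|_q),\ \ s\ \Bigr).
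\]
So the idea of looking at the results of the steps is already present
there, and in the work \cite{OO97,LJ14} to which the weight is
attributed. That lemma also establishes a condition on variables, which
serves another purpose and which we leave out of the comparison. Even
without it, the proof has to define the weight, show that it drops when
an overlap is resolved, show that it does not rise on passing to
arguments, and break ties by the source. It also carries both
orientations of \eqref{eq:strong}, so that mirror cases can be treated
alike.

None of these tasks arises in Section~\ref{subsec:proof}. The weight is
needed only because one induction has to account for two operations,
resolving an overlap and passing to arguments. We separate them. The
first removes an element from $P$, and is dealt with entirely inside
Lemma~\ref{lem:key}. The second passes to a subterm of $t$, and involves
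no sets of positions. Symmetry is used only in the lemma, so a single
orientation of \eqref{eq:strong} suffices.

The criterion has also been extended to nominal \cite{KAT17}, logically
constrained \cite{SM23} and generalized \cite{Luc25} rewrite systems. We
make no claim about those settings, and our comparison does not cover
them.

\section{Conclusion}
\label{sec:conclusion}

We have proved that left-linear parallel-closed semi-equational CTRSs are
confluent by one minimal choice and one structural induction. The
theorems of Huet and Toyama are the unconditional special cases, and the
UNC criterion of Aoto and Toyama follows by conditional linearization.
The proof relies on the redexes of a parallel step being disjoint, so
that contracting one leaves fewer. Whether a similar argument works for
steps that contract nested redexes is left open.

\begin{thebibliography}{KdV90}

\bibitem[AT18]{AT18}
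T.~Aoto and Y.~Toyama.
\newblock Automated proofs of unique normal forms w.r.t.\ conversion for
term rewriting systems.
\newblock arXiv:1807.00940, July 2018.

\bibitem[BK86]{BK86}
J.~A. Bergstra and J.~W. Klop.
\newblock Conditional rewrite rules: confluence and termination.
\newblock {\em Journal of Computer and System Sciences}, 32:323--362, 1986.

\bibitem[BN98]{BN98}
F.~Baader and T.~Nipkow.
\newblock {\em Term Rewriting and All That}.
\newblock Cambridge University Press, 1998.

\bibitem[dV99]{dV99}
R.~C. de~Vrijer.
\newblock Conditional linearization.
\newblock {\em Indagationes Mathematicae}, 10(1):145--159, 1999.

\bibitem[Hue80]{Hue80}
G.~Huet.
\newblock Confluent reductions: abstract properties and applications to
term rewriting systems.
\newblock {\em Journal of the ACM}, 27(4):797--821, 1980.

\bibitem[KAT17]{KAT17}
K.~Kikuchi, T.~Aoto, and Y.~Toyama.
\newblock Parallel closure theorem for left-linear nominal rewriting
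systems.
\newblock In {\em Proc.\ of 11th FroCoS}. Springer, 2017.

\bibitem[KdV90]{KdV90}
J.~W. Klop and R.~C. de~Vrijer.
\newblock Extended term rewriting systems.
\newblock In {\em Proc.\ of 2nd CTRS}, volume 516 of {\em LNCS}, pages
26--50. Springer, 1990.

\bibitem[LJ14]{LJ14}
J.~Liu and J.-P. Jouannaud.
\newblock Confluence: the unifying, expressive power of locality.
\newblock In {\em Specification, Algebra, and Software}, volume 8373 of
{\em LNCS}, pages 337--358. Springer, 2014.

\bibitem[Luc25]{Luc25}
S.~Lucas.
\newblock Confluence of almost parallel-closed generalized term rewriting
systems.
\newblock In {\em Proc.\ of 30th CADE}. Springer, 2025.

\bibitem[NM16]{NM16}
J.~Nagele and A.~Middeldorp.
\newblock Certification of classical confluence results for left-linear
term rewrite systems.
\newblock In {\em Proc.\ of 7th ITP}, volume 9807 of {\em LNCS}, pages
290--306. Springer, 2016.

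\bibitem[OO97]{OO97}
M.~Oyamaguchi and Y.~Ohta.
\newblock A new parallel closed condition for {C}hurch-{R}osser of
left-linear term rewriting systems.
\newblock In {\em Proc.\ of 8th RTA}, volume 1232 of {\em LNCS}, pages
187--201. Springer, 1997.

\bibitem[SH24]{SH24}
K.~Shintani and N.~Hirokawa.
\newblock Compositional confluence criteria.
\newblock {\em Logical Methods in Computer Science}, 20(1), 2024.
\newblock arXiv:2303.03906.

\bibitem[SM23]{SM23}
J.~Sch\"opf and A.~Middeldorp.
\newblock Confluence criteria for logically constrained rewrite systems.
\newblock In {\em Proc.\ of 29th CADE}. Springer, 2023.
\newblock Full version: arXiv:2309.12112.

\bibitem[Toy88]{Toy88}
Y.~Toyama.
\newblock Commutativity of term rewriting systems.
\newblock In K.~Fuchi and L.~Kott, editors, {\em Programming of Future
Generation Computers II}, pages 393--407. North-Holland, 1988.

\end{thebibliography}

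\appendix

\section{Proofs of the standard facts}
\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(1) Let the step at $p$ use the rule $l' \to r' \Leftarrow \Gamma'$,
renamed apart from $l \to r \Leftarrow \Gamma$. After redefining $\sigma$
on the variables of the renamed rule, we have $(l|_p)\sigma = l'\sigma$,
$t = (l[r']_p)\sigma$ and $\vdash \Gamma'\sigma$. So $l|_p$ and $l'$ have
a most general unifier $\rho$, and there is a $\theta$ with
$x\sigma = x\rho\theta$ for all $x$. This $\theta$ and the CCP
$\Gamma'\rho, \Gamma\rho \Rightarrow \langle (l[r']_p)\rho, r\rho \rangle$
are as required.

(2) Each position in $P$ is at or below a variable position of $l$. For
$x \in \V(l)$ put $x\tau = t|_q$, where $q$ is the unique position of $x$
in $l$. For all other variables put $x\tau = x\sigma$. Then $t = l\tau$,
and $x\sigma \pto x\tau$ for all $x$. By (P3), $e\sigma \pto e\tau$ for
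every term $e$. Hence $e\tau \conv e\sigma \conv e'\sigma \conv e'\tau$
for each $e \approx e'$ in $\Gamma$, that is, $\vdash \Gamma\tau$.
Therefore $t = l\tau \to_\epsilon r\tau \pfrom r\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We use the notation of Section~\ref{subsec:unc}. Every equation of
$\Gamma\delta$ has identical sides, so every $\R$-step is an $\R^L$-step.
As $\R^L$ is confluent, it remains to show that $t \in \NF(\R)$ implies
$t \in \NF(\R^L)$. We use induction on $t$.

The proper subterms of $t$ lie in $\NF(\R^L)$ by the induction
hypothesis. So if $t$ is $\R^L$-reducible, then $t = l'\sigma$ and
$\vdash \Gamma\sigma$ in $\R^L$, for the linearization
$l' \to r' \Leftarrow \Gamma$ of some rule $l \to r$. For each
$x \approx y$ in $\Gamma$, the terms $x\sigma$ and $y\sigma$ are proper
subterms of $t$. They are thus convertible normal forms of $\R^L$, and
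are equal by confluence. Hence, for $x \in \V(l')$, the term $x\sigma$
depends only on $x\delta$. This makes $t$ an instance of $l$, contrary to
$t \in \NF(\R)$.
\end{proof}

\end{document}
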